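\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Id}{{\rm I}_d}
\newcommand{\dd}{{\rm d}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Testing multivariate normality at arbitrary sites\\ under unknown isotropic correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $d$-variate observations made at $n$ distinct sites of $\R^p$, $p\ge2$. A normality test calibrated for independent data cannot tell whether a rejection is due to non-normality or to spatial correlation. We construct a data-dependent critical value for the double estimation statistic of D\"orr, Ebner and Henze that keeps the level for every $n\ge3$, every configuration of sites and every isotropic Gaussian field. Our main result is that this protection is asymptotically free under weak dependence. If the largest eigenvalue of the correlation matrix is $n^{o(1)}$ and the cubed absolute correlations sum to $O(n)$, then the test agrees, with probability tending to one, with the test that uses the same statistic and knows the correlation. The agreement persists under all contiguous alternatives. The test is consistent against nondegenerate non-normal laws with a moment of order $2+\varepsilon$, for independent data and for pointwise transforms of Gaussian fields with largest eigenvalue at most $n^{1-\varepsilon}$. Isotropy cannot be weakened to stationarity: at almost every configuration of sites, a translation invariant test that keeps its level for all stationary Gaussian fields has only trivial power against i.i.d.\ normal scale mixtures. The critical value is defined by an optimization problem, for which we give no algorithm.
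\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted $L^2$-statistics provide some of the most powerful tests of multivariate normality, see \cite{EH}. Their critical values presuppose independent observations, and dependence alone can produce an apparent lack of fit, see \cite{GM,CG}. The difficulty is visible in the paper of D\"orr, Ebner and Henze \cite{DEH2}. These authors apply their test to forecast errors of temperature and pressure at 157 irregularly placed stations, obtain very small $p$-values for the bivariate data, and attribute the outcome to spatial correlation. Their test cannot decide whether this explanation is right. We ask whether any test can do so without a model for the correlation, and at what cost in power.

Fix $d\ge1$, $p\ge2$, $a>0$ and a level $\alpha\in(0,1)$. Let $s_1,\ldots,s_n\in\R^p$ be distinct sites, which may depend on $n$ in any way, and put $r_{jk}=\|s_j-s_k\|$. At $s_j$ we observe a random vector $X_j\in\R^d$. Write $\overline X_n$ for the sample mean, $S_n=n^{-1}\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$ for the sample covariance matrix and $Y_j=S_n^{-1/2}(X_j-\overline X_n)$ for the scaled residuals. If $S_n$ is singular, we do not reject. With $\psi_n(t)=n^{-1}\sum_j\exp({\rm i}t^\top Y_j)$, the statistic of \cite{DEH2} is
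\begin{equation}\label{eq:U}
U_{n,a}=n\int_{\R^d}\big|\Delta\psi_n(t)-(\|t\|^2-d)\psi_n(t)\big|^2e^{-a\|t\|^2}\,\dd t=\Big\|\frac1{\sqrt n}\sum_{j=1}^nf(Y_j)\Big\|_\HH^2 .
\end{equation}
Here $\HH=L^2(\R^d,e^{-a\|t\|^2}\dd t)$, and $f:\R^d\to\HH$ is given by
\[
f(y)(t)=(\|y\|^2+\|t\|^2-d)\big(\cos(t^\top y)+\sin(t^\top y)\big).
\]

To state the hypothesis, let $\vartheta$ be uniform on the unit sphere of $\R^p$, and put $\Omega(x)=\E\cos(x\vartheta_1)$. For $\lambda=\infty$ we read $\Omega(\lambda r)$ as ${\bf 1}\{r=0\}$. We test
\begin{equation}\label{eq:H0}
H_0:\ X_1,\ldots,X_n\text{ are jointly Gaussian with a common mean, and }\Cov(X_j,X_k)=\int_{[0,\infty]}\Omega(\lambda r_{jk})\,F(\dd\lambda),
\end{equation}
where $F$ is an unknown finite measure with values in the symmetric nonnegative definite $d\times d$ matrices. By Schoenberg's theorem \cite{S} and polarization, $H_0$ covers every mean square continuous Gaussian field whose law is invariant under rigid motions of $\R^p$, with or without added independent Gaussian measurement error. In particular, it covers independent data and the multivariate Mat\'ern models of \cite{GKS}. Nothing is assumed about range or smoothness.

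Normality tests for time series were given in \cite{Ep,LV}, among others; see \cite{PV} for a review. For spatial data, Horv\'ath, Kokoszka and Wang \cite{HKW} treat moving average fields on a grid, and Chen and Genton \cite{CG} give a multivariate version and survey resampling methods. Where these procedures have a theory, it is asymptotic and concerns a fixed, weakly dependent process. Ryabko \cite{R} characterizes the hypotheses on finite-valued ergodic sequences that admit consistent tests of uniform level. For hypotheses on the mean, the usual autocorrelation robust tests have size one over much smaller classes of covariances, see \cite{PP}. We know of no earlier normality test for irregular sites that is proved to be consistent and to keep its level over all isotropic Gaussian fields, and of none that is proved to match the known-correlation test at arbitrary sites.

We keep the statistic \eqref{eq:U} and change only its critical value. Let $\PP_F$ be the centered Gaussian law in \eqref{eq:H0}, and let $\gamma_F(r)=\int(1-\Omega(\lambda r))F(\dd\lambda)$ be its variogram. Let $\mathcal F_n$ be the set of all $F$ for which $S_n$ is $\PP_F$-almost surely invertible and $\E_FS_n=\Id$. Two auxiliary statistics are needed.

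The first measures the strongest spatial pattern in the residuals. Put $A_\lambda=(\Omega(\lambda r_{jk}))_{j,k\le n}$. Let $\mathcal W$ consist of the matrices $A_\lambda/n$, $0\le\lambda\le\infty$, and the matrices ${\bf 1}_J{\bf 1}_J^\top/|J|$, where $J\neq\emptyset$ indexes the sites in some axis-parallel box. All members of $\mathcal W$ are nonnegative definite with trace one. Define
\[
G_n=\sup_{W\in\mathcal W}\sum_{j,k}W_{jk}Y_j^\top Y_k .
\]
Thus $G_n$ is the larger of the maximal isotropic periodogram and a scan statistic.

The second compares $\gamma_F$ with the empirical variogram at short distances. Let $r_*>0$ be the smallest radius for which a closed ball around some site contains more than $n^{1/5}$ sites. Call $(j,k)$ \emph{near} if $r_{jk}<r_*$ and \emph{far} otherwise, so that each $j$ has at most $n^{1/5}$ near partners. Define
\[
V_n(F)=\min_O\max_{0\le r<r_*}\Big\|\sum_{j,k:\,r_{jk}\le r}\Big\{\tfrac12O(Y_j-Y_k)(Y_j-Y_k)^\top O^\top-\gamma_F(r_{jk})\Big\}\Big\|,
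\]
where $O$ runs through the orthogonal matrices. For matrices, $\|\cdot\|$ is the operator norm.

Write $q_F(T;u)=\inf\{x:\PP_F(T\le x)\ge u\}$ and $\beta_n=\alpha/(4\log n)$. Put
\begin{align}
\mathcal C_n&=\big\{F\in\mathcal F_n:\ G_n\ge q_F(G_n;\beta_n),\ \ V_n(F)\le q_F(V_n(F);1-\beta_n)\big\},\label{eq:C}\\
\widehat c_n&=\sup_{F\in\mathcal C_n}q_F(U_{n,a};1-\alpha+2\beta_n),\qquad\sup\emptyset=0,\label{eq:c}
\end{align}
and reject $H_0$ if $U_{n,a}>\widehat c_n$. Note the direction of the first inequality in \eqref{eq:C}: it discards those $F$ that would have produced a stronger pattern than the observed one.

Maximizing over a confidence set is the device of Berger and Boos \cite{BB}, and it gives the level at once. The issue is power, since $F$ is an unrestricted infinite-dimensional parameter and no distance between sites need occur twice. Two facts resolve it. Standardization removes the Hermite components of degrees one and two, as observed in \cite{BG}, so that the correlations matter only through their third and higher powers. And we shall prove that, under weak dependence, $\mathcal C_n$ determines the correlations in the entrywise $\ell^3$-norm, whatever the sites. A precursor for time series is the observation of \cite{LV} that sums of third and fourth powers of sample autocovariances need no smoothing.

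Section \ref{sec:level} establishes the level and shows that stationarity alone does not suffice. Section \ref{sec:cov} contains the deterministic core of the argument. In Section \ref{sec:null} we prove the main result, the equivalence with the test that knows the correlation. Section \ref{sec:alt} is devoted to consistency, and Section \ref{sec:concl} to conclusions.

\section{The level of the test and the role of isotropy}\label{sec:level}

\begin{theorem}\label{thm:level}
The test is affine invariant. For every $n\ge3$, all distinct sites and every law satisfying $H_0$, it rejects with probability at most $\alpha$.
\end{theorem}

\begin{proof}
A full-rank affine map replaces each $Y_j$ by $OY_j$ for one orthogonal matrix $O$. This leaves $U_{n,a}$, $G_n$ and $V_n(F)$ unchanged. Under a Gaussian law the polynomial $\det S_n$ vanishes with probability zero or one. In the second case we never reject. In the first case, invariance lets us assume that the law is $\PP_F$ with $F\in\mathcal F_n$. Then $\PP_F(F\notin\mathcal C_n)\le2\beta_n$, and $U_{n,a}$ exceeds $q_F(U_{n,a};1-\alpha+2\beta_n)$ with probability at most $\alpha-2\beta_n$.
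\end{proof}

Since $F$ enters only through a covariance matrix that ranges over a Borel set, $\widehat c_n$ is universally measurable. The next result shows that the level cannot be guaranteed in a useful way for all stationary fields. Its condition on the sites holds for Lebesgue-almost every configuration.

\begin{theorem}\label{thm:stat}
Let $p\ge1$, and let $s_1,\ldots,s_n$ be linearly independent over $\mathbb Q$. Suppose that a test $\varphi:(\R^d)^n\to[0,1]$ has level $\alpha$ for every stationary Gaussian field with continuous covariance function. Let $X_j=\sigma_jN_j$, where the $\sigma_j>0$ are i.i.d.\ and independent of the i.i.d.\ standard normal vectors $N_j$. Then
\[
\inf_{\mu\in\R^d}\E\varphi(X_1+\mu,\ldots,X_n+\mu)\le\alpha .
\]
In particular, if $\varphi$ is translation invariant, its power against this alternative is at most $\alpha$.
\end{theorem}

\begin{proof}
We use the classical Riesz product construction. By Kronecker's theorem, the points $(\omega^\top s_j)_{j\le n}$, $\omega\in\R^p$, are dense in the torus $(\R/2\pi\mathbb Z)^n$. Hence, for any random angles $\theta_j$, the matrix $R=(\E\cos(\theta_j-\theta_k))$ is a limit of convex combinations of matrices $(\cos\omega^\top(s_j-s_k))$. These combinations are correlation matrices of stationary fields.

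Take independent symmetric angles with $\E\cos\theta_j=u_j\in(-1,1)$. Then $R=uu^\top+{\rm diag}(1-u_j^2)$ is nonsingular, so the corresponding Gaussian laws converge in total variation. It follows that $\varphi$ has level $\alpha$ for the vector
\begin{equation}\label{eq:riesz}
\varepsilon^{-1/2}\big(u_jN_0+(1-u_j^2)^{1/2}N_j\big)_{j\le n},\qquad\varepsilon>0,
\end{equation}
where $N_0$ is a further independent standard normal vector.

Condition on the $\sigma_j$ and, for small $\varepsilon$, take $u_j=(1-\varepsilon\sigma_j^2)^{1/2}$. Then \eqref{eq:riesz} differs from $(\varepsilon^{-1/2}N_0+\sigma_jN_j)_j$ by the shifts $\varepsilon^{-1/2}(u_j-1)N_0$, which tend to zero with $\varepsilon$. Conditioning on $N_0$ shows that the total variation distance between the two laws tends to zero. Integrating over the $\sigma_j$ gives $\limsup_{\varepsilon\to0}\E\varphi((X_j+\varepsilon^{-1/2}N_0)_j)\le\alpha$, and the assertion follows.
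\end{proof}

Under stationarity alone, therefore, no translation invariant test detects even an i.i.d.\ Student or Cauchy sample at such sites, however large $n$ is. For $p=1$ the fields used in the proof are isotropic, so the restriction $p\ge2$ is necessary for the results that follow.

\section{The covariance structure of the residuals}\label{sec:cov}

From now on, $C$ and $c$ are positive constants that may change from line to line. In this section they depend only on $d$ and $p$. Since $\Omega(x)$ is a multiple of $x^{1-p/2}J_{p/2-1}(x)$ and $p\ge2$, we have $|\Omega'|\le1$ and
\begin{equation}\label{eq:Om}
|\Omega(x)|+|\Omega'(x)|\le Cx^{-1/2},\qquad c\min(1,x^2)\le1-\Omega(x)\le2\min(1,x^2),\qquad x>0.
\end{equation}
Moreover, $-\Omega'(x)=\E[\vartheta_1\sin(x\vartheta_1)]\ge x/(2p)$ for $0\le x\le1$.

Let $F\in\mathcal F_n$, let $\tau=\tr F$, and let $\Pi$ be the $n\times n$ centering matrix. The covariance matrix $K$ of the vectors $\xi_j=X_j-\overline X_n$ has the symmetric blocks
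\[
K_{jk}=\int(\Pi A_\lambda\Pi)_{jk}\,F(\dd\lambda),
\]
and $n^{-1}\sum_jK_{jj}=\Id$. We also have
\begin{equation}\label{eq:gamK}
\gamma_F(r_{jk})=\tfrac12(K_{jj}+K_{kk})-K_{jk}\preceq K_{jj}+K_{kk}.
\end{equation}
Put $\widetilde K=(\tr K_{jk})=\int\Pi A_\lambda\Pi\,\tau(\dd\lambda)$. The Hilbert--Schmidt inner product of nonnegative definite matrices is nonnegative and at most the product of their traces, whence $\|K\|_\HS\le\|\widetilde K\|_\HS$. The population counterpart of $G_n$ is
\[
g(F)=\sup_{W\in\mathcal W}\tr(W\widetilde K).
\]

For an integer $m$ with $2\le m\le n$, let $b_m>0$ be the smallest side length of a closed axis-parallel cube that contains at least $m$ sites. Covering by cubes of side $b_m/2$ shows that
\begin{equation}\label{eq:count}
\text{a ball of radius }tb_m,\ t\ge1,\text{ contains at most }Ct^pm\text{ sites.}
\end{equation}
The following lemma says that the frequencies below $1/b_m$ carry little variance unless $g(F)$ is large. The total mass of $F$ need not be bounded, because centering almost annihilates very low frequencies.

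\begin{lemma}\label{lem:geo}
There are constants $c_0,c_1>0$ with the following property. Let $2\le m\le c_0n$ and $\lambda_m=c_1/b_m$. Let $F^-$ and $F^+$ be the restrictions of $F\in\mathcal F_n$ to $[0,\lambda_m]$ and $(\lambda_m,\infty]$, and let $K=K^-+K^+$ be the corresponding decomposition. Then
\begin{enumerate}
\item[a)] $\tr K^-\le Cg(F)(\log n+n/m)$,
\item[b)] $\max_jn^{-1}\sum_k|\Omega(\lambda r_{jk})|\le\delta_m:=C(m/n)^{1/(2p+1)}$ for each $\lambda>\lambda_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $J'$ index the sites in a cube of side $b=b_m$ that contains at least $m$ sites, and place the origin at its center. Let $D_1\ge\cdots\ge D_n$ be the ordered maximum norms of the sites. Fix $k\le n/2$. Once $c_1$ has been chosen below, \eqref{eq:count} lets us choose $c_0$ so small that $D_k\ge b/c_1$. For some signed coordinate vector $e$, the set $J=\{j:e^\top s_j\ge D_k\}$ has at least $k/(2p)$ elements. The contrast $v={\bf 1}_J/|J|-{\bf 1}_{J'}/|J'|$ satisfies $\Pi v=v$, and both $J$ and $J'$ come from boxes. Hence
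\begin{equation}\label{eq:contrast}
\int v^\top A_\lambda v\,\tau(\dd\lambda)=v^\top\widetilde Kv\le2g(F)\Big(\frac{2p}k+\frac1m\Big).
\end{equation}

For finite $\lambda$ we have $v^\top A_\lambda v=\E|\chi_J-\chi_{J'}|^2$, where $\chi_J=|J|^{-1}\sum_{j\in J}\exp({\rm i}\lambda\vartheta^\top s_j)$. By \eqref{eq:Om}, there is a constant $L$ with $L(1-\Omega(x))\ge2$ for $x\ge1$. For $j\in J$ and $x=\lambda\|s_j\|$,
\[
\E\big[L(1-\cos(\lambda\vartheta^\top s_j))+e^\top\vartheta\,\sin(\lambda\vartheta^\top s_j)\big]=L(1-\Omega(x))-\Omega'(x)\frac{e^\top s_j}{\|s_j\|}.
\]
The right-hand side is at least $\lambda D_k/(2p)$ if $x\le1$, and at least $1$ if $x\ge1$. Averaging over $J$ gives
\[
\E|1-\chi_J|\ge c_2\min(1,\lambda D_k),\qquad c_2=\frac1{2p(L+1)}.
\]
On the other hand, $|1-\chi_{J'}|\le\sqrt p\,\lambda b$. Choose $c_1=c_2/(2\sqrt p)$. For $\lambda\le\lambda_m$ we then have $\sqrt p\,\lambda b\le\frac12c_2\min(1,\lambda D_k)$, so that $v^\top A_\lambda v\ge\frac14c_2^2\min(1,\lambda^2D_k^2)$. By \eqref{eq:contrast},
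\[
\int_{[0,\lambda_m]}\min(1,\lambda^2D_k^2)\,\tau(\dd\lambda)\le Cg(F)\Big(\frac1k+\frac1m\Big).
\]
By monotonicity this extends to all $k\le n$, with a larger $C$. Finally, \eqref{eq:Om} and the triangle inequality yield
\[
\tr(\Pi A_\lambda\Pi)=\frac1n\sum_{j,k}(1-\Omega(\lambda r_{jk}))\le C\sum_k\min(1,\lambda^2D_k^2).
\]
Integration over $[0,\lambda_m]$ proves a).

b) Split the sum at $r_{jk}=tb_m$. By \eqref{eq:count} and \eqref{eq:Om}, the average is at most $C(t^pm/n+t^{-1/2})$. Take $t=(n/m)^{2/(2p+1)}$.
\end{proof}

Put $\Sigma^+=F^+([0,\infty])$. By b), $(1-3\delta_m)\Sigma^+\preceq K^+_{jj}\preceq(1+3\delta_m)\Sigma^+$ for each $j$. Since the $K_{jj}$ average to $\Id$, we obtain
\begin{equation}\label{eq:Sig}
\Sigma^+\to\Id\quad\text{and}\quad\max_j\|K^+_{jj}-\Id\|\to0\qquad\text{if }m=o(n)\text{ and }\tr K^-=o(n).
\end{equation}
We call a sequence $F_n\in\mathcal F_n$ \emph{tame} if $g(F_n)\le n^{o(1)}$. The index $n$ will usually be suppressed in $F$ and $K$.

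\begin{proposition}\label{prop:structure}
There is $c>0$ such that every tame sequence satisfies, for all large $n$,
\begin{enumerate}
\item[a)] $\|K\|_\HS^2\le n^{1+o(1)}$, and $\frac12\Id\preceq K_{jj}\preceq n^{o(1)}\Id$ for all $j$,
\item[b)] $\sum_j\|K_{jj}-\Id\|^2\le n^{1/2-c}$,
\item[c)] $\sum_{\rm far}\|K_{jk}\|^3\le n^{1-c}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:geo} with $m=\lceil n^{19/20}\rceil$. Together with \eqref{eq:Sig}, it gives, for large $n$,
\begin{equation}\label{eq:split}
\|K^-\|_\HS\le\tr K^-\le n^{1/20+o(1)},\qquad\tr\Sigma^+\le2d,\qquad\delta_m\le n^{-c}.
\end{equation}

a) The lower bound for $K_{jj}$ follows from \eqref{eq:Sig}. The upper bound holds because a single site is a box, so that $\tr K_{jj}\le g(F)$. Since $\Pi\widetilde K\Pi=\widetilde K$,
\[
\|K^+\|_\HS^2\le\|\widetilde K^+\|_\HS^2\le\tr(\widetilde K^+\widetilde K)=\int_{(\lambda_m,\infty]}\tr(A_\lambda\widetilde K)\,\tau(\dd\lambda)\le2d\,n\,g(F).
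\]

b) We have $K_{jj}-\Id=M_j^++M_j^-$, where $M_j^\pm=K^\pm_{jj}-n^{-1}\sum_kK^\pm_{kk}$. By \eqref{eq:split}, $\sum_j\|M^-_j\|^2\le n^{1/10+o(1)}$. Let $(Z_j)$ have law $\PP_{F^+}$. All $Z_j$ have the same covariance matrix, whence $M^+_j=-2\Cov(Z_j-\overline Z,\overline Z)$. Fix coordinates $i,i'$ and put $w_j=\Cov(Z_{ji}-\overline Z_i,\overline Z_{i'})$. Then
\[
\|w\|^2=\Cov\Big(\sum_jw_j(Z_{ji}-\overline Z_i),\overline Z_{i'}\Big)\le\|w\|\,\|K^+\|^{1/2}(\Var\overline Z_{i'})^{1/2}.
\]
Lemma \ref{lem:geo} b) gives $\Var\overline Z_{i'}\le2d\delta_m$. Thus $\|w\|^2\le2d\delta_m\|K^+\|_\HS\le n^{1/2-c}$.

c) Put $m'=\lceil n^{1/10}\rceil$, so that $\lambda_{m'}\ge\lambda_m$. For $\lambda>\lambda_m$ we have $\tr(\Pi A_\lambda\Pi)\ge n(1-\delta_m)\ge n/2$. Lemma \ref{lem:geo} a), applied with $m'$, therefore gives $\tau((\lambda_m,\lambda_{m'}])\le n^{-1/10+o(1)}$. By \eqref{eq:count} and the definition of $r_*$, we have $r_*\ge cn^{1/(10p)}b_{m'}$. Hence $|\Omega(\lambda r_{jk})|\le Cn^{-1/(20p)}$ if $(j,k)$ is far and $\lambda>\lambda_{m'}$. For $\lambda>\lambda_m$, the entries of $\Pi A_\lambda\Pi$ and $A_\lambda$ differ by at most $3\delta_m$. Altogether, $\max_{\rm far}\|K^+_{jk}\|\le n^{-c}$, and so
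\[
\sum_{\rm far}\|K^+_{jk}\|^3\le n^{-c}\|K^+\|^2_\HS\le n^{1-c+o(1)}.
\]
The contribution of $K^-$ is at most $\|K^-\|_\HS^3\le n^{3/20+o(1)}$.
\end{proof}

Far pairs are thus negligible in $\ell^3$. The next result shows that the near pairs are determined by the cumulative variogram.

\begin{proposition}\label{prop:ident}
Let $(F_n)$ and $(F_n')$ be tame, with residual covariance matrices $K$ and $K'$, and suppose that
\begin{equation}\label{eq:close}
\max_{0\le r<r_*}\Big\|\sum_{r_{jk}\le r}\big(\gamma_{F_n}(r_{jk})-\gamma_{F'_n}(r_{jk})\big)\Big\|\le n^{7/10+o(1)}.
\end{equation}
Then $\sum_{j,k}\|K_{jk}-K'_{jk}\|^3=o(n)$.
\end{proposition}

\begin{proof}
Split both measures as in \eqref{eq:split}. By \eqref{eq:gamK},
\begin{equation}\label{eq:lowgam}
\sum_{\rm near}\|\gamma_{F^-}(r_{jk})\|\le2n^{1/5}\tr K^-\le n^{1/4+o(1)},
\end{equation}
and likewise for $F'$. Consequently the matrices $\Theta_{jk}=\gamma_{F^+}(r_{jk})-\gamma_{F'^+}(r_{jk})$ also have partial sums bounded as in \eqref{eq:close}. Moreover, $\|\Theta_{jk}\|\le C$.

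Fix $\lambda$. By \eqref{eq:Om}, the function $r\mapsto1-\Omega(\min(\lambda r,\sqrt n))$ has total variation at most $Cn^{1/4}$, and it differs from $1-\Omega(\lambda r)$ by at most $Cn^{-1/4}$. There are at most $n^{6/5}$ near pairs. Summation by parts in $r$ therefore yields, uniformly in $\lambda\in[0,\infty]$,
\[
\Big\|\sum_{\rm near}(1-\Omega(\lambda r_{jk}))\Theta_{jk}\Big\|\le n^{1/4+7/10+o(1)}+Cn^{6/5-1/4}\le n^{19/20+o(1)}.
\]
Multiply the matrix on the left by $(F^+-F'^+)(\dd\lambda)$, take the trace and integrate. Both measures have bounded mass, so
\[
\sum_{\rm near}\|\Theta_{jk}\|_\HS^2\le n^{19/20+o(1)}.
\]
Now \eqref{eq:gamK}, \eqref{eq:lowgam} and Proposition \ref{prop:structure} b) give $\sum_{\rm near}\|K_{jk}-K'_{jk}\|^2\le n^{19/20+o(1)}$. Since all blocks have norm at most $n^{o(1)}$, the same bound holds for the cubes. The far pairs are covered by Proposition \ref{prop:structure} c).
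\end{proof}

\section{The limit null behavior of the test}\label{sec:null}

In this section the data have a law $\PP_n$ that satisfies $H_0$, with $\Sigma_n=\Cov(X_1)$ nonsingular. Let $R^0$ be the $nd\times nd$ correlation matrix with blocks $R^0_{jk}=\Sigma_n^{-1/2}\Cov(X_j,X_k)\Sigma_n^{-1/2}$. We assume that
\begin{equation}\label{eq:weak}
\|R^0\|=n^{o(1)},\qquad\sum_{j,k}\|R^0_{jk}\|^3=O(n).
\end{equation}
The second requirement is the condition of Breuer and Major \cite{BM} for Hermite rank three. Assumption \eqref{eq:weak} holds for independent data at any sites. It also holds if the sites are at least one unit apart and the correlations are $O(r^{-p})$ at distance $r$. Let $c_n^0$ be the $(1-\alpha)$-quantile of $U_{n,a}$ under $\PP_n$, that is, the critical value one would use if the correlation were known. The main result of the paper is the following.

\begin{theorem}\label{thm:main}
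For every sequence of configurations of distinct sites and every sequence $(\PP_n)$ satisfying $H_0$ and \eqref{eq:weak}, the following hold as $n\to\infty$.
\begin{enumerate}
\item[a)] $\widehat c_n-c_n^0\to0$ in $\PP_n$-probability, and $\PP_n(U_{n,a}>\widehat c_n)\to\alpha$.
\item[b)] The probability that exactly one of the events $\{U_{n,a}>\widehat c_n\}$ and $\{U_{n,a}>c_n^0\}$ occurs tends to zero, both under $(\PP_n)$ and under every sequence of laws contiguous to $(\PP_n)$.
\end{enumerate}
\end{theorem}

For independent data, $c_n^0$ is the critical value of \cite{DEH2}. The new test then has the same asymptotic local power as the original one, although it is valid for all isotropic fields.

We use two standard facts about Gaussian vectors, see \cite{J}. First, if $\xi$ is centered Gaussian with covariance matrix $K$ and $Q=\xi^\top B\xi$ with $B$ symmetric, then
\begin{equation}\label{eq:quad}
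\Var Q\le2\|B\|^2\|K\|_\HS^2,\qquad\PP\big(|Q-\E Q|>x\sqrt{\Var Q}\big)\le Ce^{-cx}.
\end{equation}
Second, let $\zeta,\zeta'$ be jointly Gaussian standard normal vectors. Let $u$ be a square integrable function with values in a Hilbert space that has Hermite rank at least $q$, which means that it is orthogonal to all polynomials of degree less than $q$. Then Gebelein's inequality states that
\begin{equation}\label{eq:geb}
|\E\langle u(\zeta),u(\zeta')\rangle|\le\|\E\zeta\zeta'^\top\|^q\,\E\|u(\zeta)\|^2.
\end{equation}

For $x\in\R^n$ define the seminorm $|x|_{\mathcal W}=\sup_{W\in\mathcal W}(x^\top Wx)^{1/2}\le\|x\|$. Since $n^{-1}{\bf 1}{\bf 1}^\top\in\mathcal W$, we have $|\Pi x|_{\mathcal W}\le2|x|_{\mathcal W}$. Writing $X^{(i)}\in\R^n$ for the vector of $i$th coordinates of the data, we obtain
\begin{equation}\label{eq:Gup}
G_n\le4\|S_n^{-1}\|\sum_{i=1}^d|X^{(i)}|_{\mathcal W}^2 .
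\end{equation}

\begin{lemma}\label{lem:aux}
\begin{enumerate}
\item[a)] Each $F\in\mathcal C_n$ satisfies $g(F)\le C\beta_n^{-3}G_n$.
\item[b)] If a random vector $Z\in\R^n$ satisfies $\E\exp(v^\top Z)\le\exp(\sigma_n^2\|v\|^2/2)$ for all $v$, then $|Z|_{\mathcal W}^2=O_\PP(\sigma_n^2\log n)$.
\item[c)] If $(F_n)$ is tame, then for large $n$, with $\PP_{F_n}$-probability at least $1-1/n$, we have $\|S_n-\Id\|\le n^{-1/2+o(1)}$ and $V_n(F_n)\le n^{7/10+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Choose $W\in\mathcal W$ such that $Q=\sum_{j,k}W_{jk}\xi_j^\top\xi_k$ has $\E_FQ\ge g(F)/2$. Being a nonnegative Gaussian quadratic form, $Q$ satisfies $\E e^{-sQ}\le(1+2s\E Q)^{-1/2}$ for $s>0$. Markov's inequality gives $\PP_F(Q\le t\,\E Q)\le\sqrt{et}$. Since $G_n\ge Q/\tr S_n$ and $\E_F\tr S_n=d$,
\[
\PP_F(G_n\le tg(F))\le\sqrt{2etu}+d/u\le Ct^{1/3},\qquad u=t^{-1/3}.
\]
Therefore $q_F(G_n;\beta_n)\ge c\beta_n^3g(F)$, which proves a).

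b) For a unit vector $v$ we have $\E\exp((v^\top Z)^2/(4\sigma_n^2))\le\sqrt2$. Each $W\in\mathcal W$ is a convex combination of matrices $vv^\top$, so by Jensen's inequality the same bound holds with $Z^\top WZ$ in place of $(v^\top Z)^2$. Boxes produce at most $n^{2p}$ different sets $J$.

For the matrices $A_\lambda$, use the grid of all points $l/(nr_{jk})$ with $j\ne k$ and $l\in\{0,\ldots,n^3\}$. If $\lambda'$ is the largest grid point not exceeding $\lambda$, then by \eqref{eq:Om} the entries of $A_\lambda$ and $A_{\lambda'}$ differ by at most $C/n$. Passing to the grid thus changes $Z^\top A_\lambda Z/n$ by at most $C\|Z\|^2/n=O_\PP(\sigma_n^2)$. A union bound over polynomially many matrices completes the proof.

c) The entries of $nS_n$ are quadratic forms in $(\xi_j)$ with $\|B\|\le1$. The entries of
\[
\tfrac12\sum_{r_{jk}\le r}(\xi_j-\xi_k)(\xi_j-\xi_k)^\top,\qquad r<r_*,
\]
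are quadratic forms with $\|B\|\le2n^{1/5}$, because they are given by the Laplacian of a graph with degrees at most $n^{1/5}$. The mean of this matrix is $\sum_{r_{jk}\le r}\gamma_F(r_{jk})$, and at most $n^2$ values of $r$ matter. By \eqref{eq:quad} and Proposition \ref{prop:structure} a), with probability at least $1-1/n$ the deviations from the means are at most $n^{1/2+o(1)}$ and $n^{7/10+o(1)}$, respectively. Replacing $\xi_j$ by $Y_j=S_n^{-1/2}\xi_j$ adds an error of at most $Cn^{6/5}\|S_n-\Id\|\le n^{7/10+o(1)}$.
\end{proof}

\begin{proposition}\label{prop:clt}
Let $(F_n)$ and $(F_n')$ be tame, with $\sum_{j,k}\|K'_{jk}\|^3=O(n)$ and $\sum_{j,k}\|K_{jk}-K'_{jk}\|^3=o(n)$. Then each subsequence has a further subsequence along which $U_{n,a}$ converges in distribution, under both $\PP_{F_n}$ and $\PP_{F'_n}$, to the same variable $\|\mathcal S\|_\HH^2$. Here $\mathcal S$ is a centered Gaussian element of $\HH$ that does not vanish almost surely.
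\end{proposition}

\begin{proof}
By Minkowski's inequality, also $\sum_{j,k}\|K_{jk}\|^3=O(n)$. Every estimate below therefore applies to both sequences, and we write it for $(F_n)$. Put
\[
\zeta_j=K_{jj}^{-1/2}\xi_j,\qquad R_{jk}=\E\zeta_j\zeta_k^\top,\qquad\rho_{jk}=\|R_{jk}\|,\qquad B_j=K_{jj}^{1/2}-\Id .
\]
Each $\zeta_j$ is standard normal. By Proposition \ref{prop:structure}, the matrix $\rho=(\rho_{jk})$ and the $B_j$ satisfy
\begin{equation}\label{eq:rho}
\rho_{jk}\le\min(1,2\|K_{jk}\|),\quad\|\rho\|_\HS\le n^{1/2+o(1)},\quad\max_j\|B_j\|\le n^{o(1)},\quad\sum_j\|B_j\|^2\le n^{1/2-c}.
\end{equation}

\emph{Step 1: removing the standardization.} The function $f$ has mean zero under the standard normal law. Let $h$ be $f$ minus its Hermite components of degrees one and two; this is the function that appears in the proof of Theorem 3.1 of \cite{DEH2}. It has Hermite rank at least three, and $h$ and its first two derivatives are bounded in norm by $C(1+\|y\|^2)$. Since $\sum_jY_j=0$ and $\sum_j(Y_jY_j^\top-\Id)=0$, we have exactly $\sum_jf(Y_j)=\sum_jh(Y_j)$.

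Write $Y_j=\zeta_j+M_j\zeta_j$, where $M_j=B+B_j+BB_j$ and $B=S_n^{-1/2}-\Id$. With probability tending to one, $\|B\|\le n^{-1/2+o(1)}$ and $\max_j\|\zeta_j\|\le\log n$. Taylor's formula then gives
\[
\sum_jh(Y_j)=\sum_jh(\zeta_j)+\sum_{i,i'}\sum_j(M_j)_{ii'}\,u_{ii'}(\zeta_j)+{\rm Rem},\qquad u_{ii'}(y)=y_{i'}\partial_ih(y),
\]
where $\|{\rm Rem}\|_\HH\le n^{o(1)}\sum_j\|M_j\|^2=o(\sqrt n)$. Gaussian integration by parts and the Hermite rank of $h$ show that each $u_{ii'}$ has mean zero. By \eqref{eq:geb}, for deterministic $v\in\R^n$,
\[
\E\Big\|\sum_jv_ju_{ii'}(\zeta_j)\Big\|_\HH^2\le C\|v\|^2\|\rho\|_\HS\le\|v\|^2n^{1/2+o(1)}.
\]
If $v_j$ is a fixed entry of $B_j$, this bound is $o(n)$. That takes care of the terms with $B_j$ and, after the entries of $B$ are factored out, of those with $BB_j$. Taking $v_j=1$ shows that the terms with $B$ are $O_\PP(n^{1/4+o(1)})$. Hence
\[
\frac1{\sqrt n}\sum_jf(Y_j)=T_n+o_\PP(1),\qquad T_n=\frac1{\sqrt n}\sum_jh(\zeta_j).
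\]

\emph{Step 2: covariances.} For a multi-index $\kappa$ with $|\kappa|\ge3$, put $T_{n,\kappa}=n^{-1/2}\sum_j{\rm He}_\kappa(\zeta_j)$, where ${\rm He}_\kappa$ is the Hermite polynomial. The covariance of $T_{n,\kappa}$ and $T_{n,\kappa'}$ vanishes if $|\kappa|\ne|\kappa'|$. Otherwise it equals $n^{-1}\sum_{j,k}P(R_{jk})$ for a fixed homogeneous polynomial $P$ of degree $|\kappa|$. These covariances are bounded, and we pass to a subsequence along which all of them converge.

From $K_{jk}=(\Id+B_j)R_{jk}(\Id+B_k)$ and \eqref{eq:rho} we get $\sum_{\rm near}\|K_{jk}-R_{jk}\|^3\le n^{7/10+o(1)}$. On far pairs we use $\|K_{jk}-R_{jk}\|\le3\|K_{jk}\|$ and Proposition \ref{prop:structure} c). It follows that $\sum_{j,k}\|R_{jk}-R'_{jk}\|^3=o(n)$. Since
\[
|P(R_{jk})-P(R'_{jk})|\le C_P\|R_{jk}-R'_{jk}\|(\rho_{jk}+\rho'_{jk})^2,
\]
H\"older's inequality shows that the limits of the covariances are the same for both sequences.

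\emph{Step 3: asymptotic normality.} The variable $T_{n,\kappa}$ is a multiple Wiener integral of order $q=|\kappa|$. By the fourth moment theorem and its multivariate version \cite[Theorems 5.2.7 and 6.2.3]{NP}, a finite family of such integrals with convergent covariances is asymptotically jointly normal if the contractions of orders $\nu=1,\ldots,q-1$ of each kernel with itself tend to zero. Let $\rho^{(2)}=(\rho_{jk}^2)$. One of $\nu$ and $q-\nu$ is at least two, so the squared norm of such a contraction is at most
\[
\frac1{n^2}\sum_{j,k,l,m}\rho_{jk}^\nu\rho_{lm}^\nu\rho_{jl}^{q-\nu}\rho_{km}^{q-\nu}\le\frac1{n^2}\tr\big\{(\rho\,\rho^{(2)})^2\big\}\le\frac1{n^2}\|\rho\|_\HS^2\,\|\rho^{(2)}\|^2.
\]
Splitting into near and far pairs gives $\|\rho^{(2)}\|\le n^{1/5}+(\sum_{\rm far}\rho_{jk}^4)^{1/2}\le n^{1/2-c}$. The contractions therefore tend to zero.

If $h$ is replaced by its Hermite expansion $h_N$ up to degree $N$, then by \eqref{eq:geb} the mean square error in $T_n$ is at most
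\[
\E\|h(\zeta_1)-h_N(\zeta_1)\|_\HH^2\;\frac1n\sum_{j,k}\rho_{jk}^3 .
\]
This tends to zero as $N\to\infty$, uniformly in $n$. Thus $T_n$ converges in distribution to a centered Gaussian element $\mathcal S$, which is the same for both sequences, and $\E\|T_n\|_\HH^2\to\E\|\mathcal S\|_\HH^2$.

\emph{Step 4: nondegeneracy.} Put $\psi(t)=e^{-\|t\|^2/2}$ and $P_y(t)=\|t\|^4{\rm He}_4(t^\top y/\|t\|)$. This is a homogeneous quartic in $t$ whose coefficient of $t_1^4$ is ${\rm He}_4(y_1)$. The fourth Hermite component of $\cos(t^\top y)+\sin(t^\top y)$ is $\psi P_y/24$, and $f(y)$ arises from $\cos(t^\top y)+\sin(t^\top y)$ by applying the operator $-\Delta+\|t\|^2-d$ in $t$. The fourth component of $h(y)$ is therefore $\psi\,(8P_y-\Delta P_y)/24$. The map $P\mapsto8P-\Delta P$ is injective on the finite-dimensional space of homogeneous quartics. Consequently
\[
\E\|T_n\|_\HH^2\ge c\,\E\Big(\frac1{\sqrt n}\sum_j{\rm He}_4(\zeta_{j1})\Big)^2=\frac{24c}n\sum_{j,k}\big((R_{jk})_{11}\big)^4\ge24c . \qedhere
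\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By invariance, we first assume that $\E X_1=0$ and $\Sigma_n=\Id$. Then $\|\E S_n-\Id\|\le\|R^0\|/n$, and $S_n\to\Id$ in probability by \eqref{eq:quad}. In particular, $S_n$ is almost surely invertible for large $n$. A further linear map that tends to the identity turns $\PP_n$ into $\PP_{F_n^0}$ with $F_n^0\in\mathcal F_n$. Centering changes $R^0$ by a matrix of rank at most $2d$ and of norm at most $2\|R^0\|$. The residual covariance matrix $K^0$ thus satisfies $\|K^0\|=n^{o(1)}$ and $\sum_{j,k}\|K^0_{jk}\|^3=O(n)$. Since $g(F_n^0)\le d\|K^0\|$, the sequence $(F_n^0)$ is tame.

By \eqref{eq:Gup} and Lemma \ref{lem:aux} a), b), there is a deterministic sequence $\ell_n=n^{o(1)}$ such that the event
\[
\mathcal E_n=\big\{F_n^0\in\mathcal C_n,\text{ and }g(F)\le\ell_n\text{ for all }F\in\mathcal C_n\big\}
\]
has probability tending to one. Lemma \ref{lem:aux} c) applies to every sequence with $g(F_n)\le\ell_n$, so
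\[
x_n:=\sup\big\{q_F(V_n(F);1-\beta_n):F\in\mathcal F_n,\ g(F)\le\ell_n\big\}\le n^{7/10+o(1)}.
\]
On $\mathcal E_n$, each $F\in\mathcal C_n$ satisfies $V_n(F)\le x_n$, and so does $F_n^0$. By the triangle inequality, $F$ then belongs to the deterministic set $\mathcal D_n$ of all $F\in\mathcal F_n$ with $g(F)\le\ell_n$ for which some orthogonal $O$ gives
\[
\max_{0\le r<r_*}\Big\|\sum_{r_{jk}\le r}\big(O\gamma_F(r_{jk})O^\top-\gamma_{F_n^0}(r_{jk})\big)\Big\|\le2x_n .
\]

Take any sequence $F_n\in\mathcal D_n$. Replacing $F_n$ by $OF_nO^\top$ changes neither $g(F_n)$ nor the law of $U_{n,a}$, so we may assume $O=\Id$. Propositions \ref{prop:ident} and \ref{prop:clt} now apply to $(F_n)$ and $(F_n^0)$. Each limit $\|\mathcal S\|^2_\HH$ is a nontrivial weighted sum of independent $\chi^2_1$ variables. Its distribution function is thus continuous and strictly increasing on $[0,\infty)$. As $\beta_n\to0$, a subsequence argument gives $q_{F_n}(U_{n,a};1-\alpha+2\beta_n)-c_n^0\to0$. The sequence was arbitrary, so the convergence is uniform on $\mathcal D_n$. Since $\emptyset\ne\mathcal C_n\subset\mathcal D_n$ on $\mathcal E_n$, we conclude that $\widehat c_n-c_n^0\to0$ in probability.

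The continuity of all subsequential limit laws also yields $\PP_n(U_{n,a}>c_n^0)\to\alpha$ and
\[
\PP_n\big(|U_{n,a}-c_n^0|\le|\widehat c_n-c_n^0|\big)\to0 .
\]
This proves a), and b) under $(\PP_n)$. The rest of b) is the definition of contiguity.
\end{proof}

\section{The behavior of the test under alternatives}\label{sec:alt}

For fixed alternatives we can allow much stronger dependence than in \eqref{eq:weak}, and we do not need isotropy. We assume that, for some $\Lambda_n\ge1$ and all nonnegative measurable functions $u_j$,
\begin{equation}\label{eq:holder}
\E\prod_{j=1}^nu_j(X_j)\le\prod_{j=1}^n\big(\E\,u_j(X_j)^{\Lambda_n}\big)^{1/\Lambda_n}.
\end{equation}
Independent data satisfy \eqref{eq:holder} with $\Lambda_n=1$. By H\"older's inequality, it holds if the sample can be partitioned into $\Lambda_n$ groups, each consisting of independent observations. By Theorem 1 of \cite{CDP}, it also holds if $X_j$ is a measurable function of $Z_j$, where the $Z_j$ are jointly Gaussian standard normal vectors whose joint covariance matrix has norm at most $\Lambda_n$.

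\begin{theorem}\label{thm:cons}
Let $X_1,\ldots,X_n$ have a common non-normal law that does not depend on $n$ and has a nonsingular covariance matrix. Suppose that, for some $\varepsilon\in(0,1)$, we have $\E\|X_1\|^{2+\varepsilon}<\infty$ and \eqref{eq:holder} holds with $\Lambda_n\le n^{1-\varepsilon}$. Then, for every sequence of configurations of distinct sites, $U_{n,a}/n$ converges in probability to a positive constant and $\widehat c_n/n\to0$ in probability. In particular, the power of the test tends to one.
\end{theorem}

\begin{proof}
By invariance, let $\E X_1=0$ and $\Cov(X_1)=\Id$. Denote the empirical distribution of the $Y_j$ by $\nu_n$, so that $U_{n,a}/n=\|\int f\,\dd\nu_n\|_\HH^2$. This functional is continuous in the Wasserstein metric $W_2$, because $f$ is continuous and of quadratic growth.

If $|u|\le M$, then \eqref{eq:holder} and Hoeffding's lemma give
\begin{equation}\label{eq:hoeff}
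\E\exp\Big(\sum_jv_j\big(u(X_j)-\E u(X_j)\big)\Big)\le\exp(\Lambda_nM^2\|v\|^2/2),\qquad v\in\R^n.
\end{equation}
The weak law of large numbers therefore holds for bounded $u$ and, by truncation, for integrable $u$. Hence $S_n\to\Id$, and $\nu_n$ converges in $W_2$ to the law of $X_1$, both in probability. So $U_{n,a}/n\to\|\E f(X_1)\|_\HH^2$.

If this limit were zero, the characteristic function of $X_1$ would be a bounded function annihilated by $-\Delta+\|t\|^2-d$. On tempered distributions, the Hermite functions diagonalize this operator, and its kernel is spanned by $e^{-\|t\|^2/2}$. Then $X_1$ would be normal, cf.\ \cite{DEH1}. The limit is thus positive.

Next, truncate $X_j$ at $\|X_j\|=M=n^{\varepsilon/4}$ and center both parts. Apply Lemma \ref{lem:aux} b) and \eqref{eq:hoeff} to the bounded part, and $|x|_{\mathcal W}\le\|x\|$ to the remainder. By \eqref{eq:Gup},
\[
G_n=O_\PP\big(\Lambda_nM^2\log n+nM^{-\varepsilon}\big).
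\]
By Lemma \ref{lem:aux} a), there is $\eta\in(0,1)$ such that, with probability tending to one, $g(F)\le n^{1-\eta}$ for all $F\in\mathcal C_n$. Since $1-\alpha+2\beta_n\le1-\alpha/2$, it remains to show that $U_{n,a}/n\to0$ in $\PP_{F_n}$-probability for every sequence $F_n\in\mathcal F_n$ with $g(F_n)\le n^{1-\eta}$.

Apply Lemma \ref{lem:geo} with $m=\lceil n^{1-\eta/2}\rceil$. Then $\tr K^-=o(n)$ and $\delta_m\to0$, and $\Sigma^+\to\Id$ by \eqref{eq:Sig}. We may write $\xi_j=Z_j-\overline Z+\xi_j^-$, where $(Z_j)$ has law $\PP_{F^+}$ and $\E\sum_j\|\xi_j^-\|^2=o(n)$. Moreover,
\[
\frac1{n^2}\sum_{j,k}\|\Cov(Z_j,Z_k)\|\le C\delta_m\to0 .
\]
By \eqref{eq:geb} with $q=1$, the empirical distribution of the $Z_j$ converges in $W_2$, in probability, to the standard normal law. The same is then true for the $\xi_j$, and hence for $\nu_n$. Since $f$ has mean zero under that law, $U_{n,a}/n\to0$.
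\end{proof}

Inequality \eqref{eq:holder} also provides contiguous alternatives for Theorem \ref{thm:main} in the dependent case. Let $\|R^0\|$ be bounded, let the $X_j$ be standard normal under $\PP_n$, and let $u$ be bounded with $\E u(X_1)=0$. The product $\prod_j(1+n^{-1/2}u(X_j))$ has a bounded second moment by \eqref{eq:holder}, and its mean is bounded away from zero by Jensen's inequality. After normalization, it is therefore the $\PP_n$-density of a contiguous sequence.

\section{Conclusions and outlook}\label{sec:concl}

For isotropic fields in at least two dimensions, non-normality can be separated from spatial correlation at any configuration of sites and without a model for the covariance. The level holds in finite samples, and under \eqref{eq:weak} no local power is lost in comparison with knowing the correlation. Under stationarity alone, Theorem \ref{thm:stat} rules out such a result for almost all configurations.

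The proofs use little about $U_{n,a}$: affine invariance, the smoothness and growth of $f$, the fact that $\E f(X)=0$ characterizes normality among standardized laws, and the injectivity in Step 4. These properties are shared by the BHEP statistic (see \cite{EH}) and by the single estimation statistic $T_{n,a}$ of \cite{DEH1}. For them, the map in Step 4 becomes $P\mapsto P$ and $P\mapsto(8+d-\|t\|^2)P-\Delta P$, respectively. Theorems \ref{thm:level}, \ref{thm:main} and \ref{thm:cons} therefore hold for these two statistics as well.

Several questions remain open. We have not given an algorithm for the supremum in \eqref{eq:c}, and so we have neither simulated the test nor reanalyzed the weather data of \cite{DEH2}. Our error bounds decay slowly, and the test may be conservative at moderate sample sizes. The benchmark in Theorem \ref{thm:main} is the same statistic with known correlation, and we do not claim optimality among all tests. Finally, the condition $\|R^0\|=n^{o(1)}$ excludes polynomial long memory from that theorem, although not from Theorems \ref{thm:level} and \ref{thm:cons}. It would be interesting to know whether the second condition in \eqref{eq:weak} suffices on regular designs.

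\end{document}
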